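# A Short Convergence Proof for Two-Hidden-Layer ReLU Networks, and Why the First Layer Cannot Stay Narrow

Claude

*Autonomous unpublished manuscript*

#### Abstract

Kong (2020) states that gradient flow on a two-hidden-layer ReLU network converges at the rate $\lambda_0$, the least eigenvalue of the expected Gram matrix, once the second hidden layer is wide enough, whatever the width $h_1$ of the first. We show that this statement is false for every $h_1$, and that any lower bound on $h_1$ which repairs it must grow polynomially in $1/\lambda_0$. With a polynomial lower bound on $h_1$ added, we prove the same conclusion for the same model, under a smaller bound on the second width. The proof rests on one Lipschitz estimate and one count of points in half-spaces. It uses no upper bounds on gradients, no spectral norms of weight matrices, and no tracking of first-layer activation patterns.

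**Keywords:** over-parameterization, ReLU networks, gradient flow, neural tangent kernel, counterexample.

## I. Introduction

Wide ReLU networks can be trained to zero loss although the loss is neither convex nor smooth. The usual explanation is that a certain Gram matrix is positive definite at initialization and hardly changes afterwards [2], [3]. With several hidden layers the argument becomes laborious, since activation patterns change in every layer [4], [5].

Kong [1, Theorem 3] considered $n$ samples and two hidden layers of widths $h_1\ll h_2$. The theorem asserts that if

$$
h_2=\Omega\left(\frac{n^{9/2}L(0)^{3/2}h_1^{3/2}}{\lambda_0^{6}\delta^{3}}\right), \tag{1}
$$

then with probability at least $1-\delta$ the training loss obeys

$$
L(t)\le \exp(-\lambda_0t)L(0)\qquad\text{for all }t\ge0. \tag{2}
$$

Constant $h_1$ is expressly allowed.

**That theorem cannot be proved at full strength, because it is false.** With probability $2^{-h_1}$ a given sample activates no first-layer neuron, and widening the second layer does not help. The error is in Lemma 4 of [1], which applies Hoeffding's inequality to $h_1h_2$ summands that are not independent: they share the same $h_1$ first-layer rows.

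Our technique is to compare the Gram matrix of the second-layer gradients with its infinite-$h_2$ version $K(A)$, evaluated at the *current* first-layer weights $A$. One comparison holds for all $A$ simultaneously. Unlike the Gram matrix, $K(A)$ is Lipschitz in $A$, with constant $O(1/\sqrt{h_1})$. This single estimate gives both concentration at initialization and stability during training.

This paper has two contributions. The first is a short proof of (2) under an added lower bound on $h_1$ (Theorem 3). The same proof covers every $h_1\ge1$ if the first layer is trained slowly and the rate is conditioned on its initialization (Corollary 8). The second is a pair of counterexamples showing that a hypothesis of the added kind is unavoidable (Section V).

## II. Related Works

**Shallow networks.** The least-eigenvalue method is due to Du et al. [2]. It builds on the observation of Li and Liang [3] that few activation patterns change. Counting the rows that move far by means of a Frobenius bound is a device of [4], [6]. Ji, Telgarsky and Xian [7] and Xu and Zhu [8] used VC theory to control a random ReLU layer uniformly over its inputs. Our Lemma 6 combines these ideas and is closest to [8]. There, uniformity handles streaming data. Here it handles inputs that move because the layer below is being trained.

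**Deep networks.** Allen-Zhu, Li and Song [4] and Zou and Gu [5] treat equally wide layers. Like us, they bound the gradient below using the last hidden layer, but they also follow pattern changes through all layers. Xu and Zhu [9] extend their uniform kernel bounds to many layers.

The simplest convergence proof we know for deep ReLU networks is Nguyen's [10]. It avoids activation patterns by using the gradient of a trained output layer, and it needs gradient upper bounds and spectral norms for every layer. It does not apply to the model of [1], where the output layer is frozen and $\lambda_0$ comes from a different matrix. We know of no earlier correction of [1].

Lemma 7 is the classical Łojasiewicz trapping argument, used for networks by Oymak and Soltanolkotabi [11] and by Chatterjee [12]. On the negative side, narrow ReLU layers are known to be dead at initialization with positive probability [13], and our first counterexample is an instance of this. Littwin et al. [14] showed that a finite bottleneck keeps the kernel of an otherwise infinite network random and time dependent.

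## III. Preliminaries

### A. Notations

We use the model of [1]. The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $1\le i\le n$, with $\|x_i\|=1$. All norms are Euclidean or Frobenius. The trained parameters are $\theta=(A,B)$, where $A\in\mathbb R^{h_1\times d}$ has rows $A_r$ and $B\in\mathbb R^{h_2\times h_1}$ has rows $B_p$. With $\sigma(a)=\max(a,0)$, put

$$
z_i=z_i(A)=\frac{\sigma(Ax_i)}{\sqrt{h_1}},\qquad u_i=\frac{w^\top\sigma(Bz_i)}{\sqrt{h_2}},\qquad e=u-y,\qquad L=\tfrac12\|e\|^2 .
$$

The vector $w$ is uniform on $\{\pm1\}^{h_2}$ and stays fixed. The initial rows are independent standard Gaussian vectors $g$, normalized to have norm at most $1$. This may mean $g/\|g\|$ or $g/\max(1,\|g\|)$, and our proofs cover both.

Let $\mu$ be the rotation-invariant law of $B_p(0)$, and let $b\sim\mu$ be independent of everything else. Note that $\|z_i(0)\|\le1$. Averaging over $w$ therefore gives

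$$
\mathbb EL(0)\le\tfrac12(\|y\|^2+n). \tag{3}
$$

Throughout, $C$ is a sufficiently large absolute constant.

### B. Problem Definition

A *slope* of $\sigma$ at $a$ is $1$ if $a>0$, is $0$ if $a<0$, and is any number in $[0,1]$ if $a=0$. Given slopes $q_{ir}$ at $A_r^\top x_i$ and $s_{ip}$ at $B_p^\top z_i$, back-propagation yields

$$
\frac{\partial u_i}{\partial B_p}=\frac{w_ps_{ip}z_i}{\sqrt{h_2}},\qquad
\frac{\partial u_i}{\partial A_r}=\frac{q_{ir}x_i}{\sqrt{h_1h_2}}\sum_pw_ps_{ip}B_{pr}. \tag{4}
$$

The flow in [1] is $\dot\theta=-\sum_ie_i\,\partial u_i/\partial\theta$, with slope $0$ at $0$. ReLU flows with a fixed convention can cease to exist [15], so we allow all slopes, as in [16].

Let $D(\theta)$ be the convex hull of the vectors $\sum_ie_i\,\partial u_i/\partial\theta$ over all choices of slopes. A *trajectory* is a locally absolutely continuous curve with $\dot\theta\in-D(\theta)$ for almost every $t$. Every solution of the flow in [1] is a trajectory, and all our results hold for every trajectory.

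**Proposition 1.** *Trajectories exist for all $t\ge0$. Along each of them, for almost every $t$ there are slopes $s_{ip}$ such that*

$$
-\dot L=\|\dot\theta\|^2\ge\|\dot B\|^2=e^\top Ge,\qquad\text{where }\ G_{ij}=z_i^\top z_j\cdot\frac1{h_2}\sum_ps_{ip}s_{jp}. \tag{5}
$$

All omitted proofs are in Appendix A.

### C. The Partial Over-Parameterization Assumption

The condition $h_2\gg h_1$ is not quantified in [1]. We read it as follows, with $\lambda_0$ as defined next.

**Assumption 1.** $h_2\ge C(n/\lambda_0)^2h_1$.

As shown after Theorem 3, this already follows from (1) unless $L(0)<\lambda_0^2\delta^2/n$.

### D. The Minimal Eigenvalue Assumption

Let $H_{ij}=\langle\partial u_i/\partial\theta,\partial u_j/\partial\theta\rangle$, with slope $0$ at $0$. As in [1], let $H^\infty=\mathbb EH(0)$, the expectation being over $A(0)$, $B(0)$ and $w$.

**Assumption 2.** $\lambda_0=\lambda_{\min}(H^\infty)>0$.

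The central object of our proof is the matrix

$$
K_{ij}(A)=\kappa(z_i(A),z_j(A)),\qquad \kappa(z,v)=z^\top v\cdot\mu\{b: b^\top z>0,\ b^\top v>0\}.
$$

It is an average of Gram matrices, and so is positive semi-definite.

**Proposition 2.** *Let $\chi_{ir}=\mathbf 1\{A_r(0)^\top x_i>0,\ b^\top z_i(0)>0\}$. Then*

$$
H^\infty=\mathbb EK(A(0))+M,\qquad M_{ij}=\frac{x_i^\top x_j}{h_1}\sum_r\mathbb E\,b_r^2\chi_{ir}\chi_{jr}. \tag{6}
$$

*In particular $|M_{ij}|\le1/h_1$, $\lambda_0\le3/2$, and $\lambda_0$ does not depend on $h_2$.*

## IV. Main Result

### A. Theorem of Convergence

**Theorem 3.** *Let $0<\delta<1$, and suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$ over the initialization, the following is true. If*

$$
h_1\ge C\,\frac{n^2}{\lambda_0^2}\left(\frac{L(0)}{\lambda_0}+\log\frac{2n}{\delta}\right) \tag{7}
$$

*and*

$$
h_2\ge C\,\frac{n^3L(0)h_1}{\lambda_0^4}, \tag{8}
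$$

*then every trajectory satisfies $L(t)\le\exp(-\lambda_0t)L(0)$ for all $t\ge0$.*

Condition (1), with constant $C^{3/2}$, gives

$$
h_2\ge h_2^{2/3}\ge C\,\frac{n^3L(0)h_1}{\lambda_0^4\delta^2}.
$$

This implies (8). It also implies Assumption 1 when $L(0)\ge\lambda_0^2\delta^2/n$. So Theorem 3 contains the statement of [1] with hypothesis (7) added.

Although $\lambda_0$ depends on $h_1$, condition (7) is not circular. For distinct inputs, the functions $a\mapsto\sigma(a^\top x_i)$ have different supports, so they are pairwise non-parallel in $L^2$ of the law of $A_r(0)$. By the law of large numbers and (6), $H^\infty$ tends to the $\kappa$-matrix of these functions as $h_1\to\infty$. The $\kappa$-matrix of nonzero, pairwise non-parallel vectors is positive definite [2, Theorem 3.1]. Thus $\lambda_0$ has a positive limit, while $L(0)$ is bounded in probability by (3).

### B. Steps of Proof

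We use two textbook inequalities.

**(F1) The VC inequality.** There is an absolute constant $C_0\ge1$ with the following property. Let $X_1,\dots,X_m$ be i.i.d. with law $\nu$ on $\mathbb R^k$. With probability at least $1-\delta$, every intersection $W$ of at most three open affine half-spaces satisfies

$$
\left|\frac{\#\{p:X_p\in W\}}m-\nu(W)\right|\le C_0\sqrt{\frac{k+\log(1/\delta)}m}.
$$

See [17, Theorems 8.3.23 and 2.9.1]. This class of sets has VC dimension $O(k)$ [18].

**(F2) Concentration of Lipschitz functions** [19, Chapter 5]. Let $X$ have independent rows, either all standard Gaussian or all uniform on the unit sphere of $\mathbb R^d$ with $d\ge2$. If $\Phi$ is $\ell$-Lipschitz, then for $a>0$,

$$
P(|\Phi(X)-\mathbb E\Phi(X)|>a)\le2\exp(-a^2/(2\ell^2)).
$$

The proof has four steps. The first two concern the first layer.

**Lemma 4.** *For all $A,A'$ and all $i,j$,*

$$
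|K_{ij}(A)-K_{ij}(A')|\le\big(\|z_j(A)\|+\|z_i(A')\|\big)\frac{\|A-A'\|}{\sqrt{h_1}}.
$$

**Lemma 5.** *For all $i,j$ and $\varepsilon>0$,*

$$
P\big(|K_{ij}(A(0))-H^\infty_{ij}|>\varepsilon+1/h_1\big)\le2\exp(-h_1\varepsilon^2/8).
$$

Lemma 4 is plane geometry, and Lemma 5 follows from it by (F2). The next step concerns the second layer.

**Lemma 6.** *Let $0<\varepsilon\le1/2$ and $h_2\ge C_0^2\varepsilon^{-2}(h_1+\log(1/\delta))$. With probability at least $1-\delta$ over $B(0)$,*

$$
|G_{ij}-K_{ij}(A)|\le4\varepsilon\|z_i\|\|z_j\|
$$

*for all $i,j$, all $A$, all $B$ with $\|B-B(0)\|^2\le\varepsilon^3h_2/h_1$, and all slopes.*

Here $A$ is unrestricted. The entry $G_{ij}$ counts the rows of $B$ in a wedge, and (F1) controls all wedges at once. The last step is deterministic.

**Lemma 7.** *Let $\theta(t)$ and $L(t)\ge0$ be locally absolutely continuous, with $-\dot L=\|\dot\theta\|^2$ almost everywhere. Let $\lambda>0$ and $R=2\sqrt{L(0)/\lambda}$. Suppose that $\|\dot\theta\|^2\ge\lambda L$ for almost every $t$ with $\|\theta(t)-\theta(0)\|\le R$. Then $L(t)\le\exp(-\lambda t)L(0)$ for all $t\ge0$.*

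### C. Finalizing the Proof

*Proof of Theorem 3:* Put $\varepsilon=\lambda_0/(20n)<1/10$ and $R=2\sqrt{L(0)/\lambda_0}$. We may assume $h_1\ge8\varepsilon^{-2}\log(4n^2/\delta)$, since otherwise (7) never holds. In particular $1/h_1\le\varepsilon$ and $\log(2/\delta)\le h_1$.

By a union bound, the estimate of Lemma 5 holds for all $i,j$ with probability at least $1-\delta/2$. By Assumption 1, Lemma 6 applies with $\delta/2$ in place of $\delta$. Fix an initialization in both events.

Conditions (7) and (8) give

$$
R^2\le\varepsilon^2h_1,\qquad R^2\le\varepsilon^3h_2/h_1 .
$$

Let $\|\theta-\theta(0)\|\le R$. Then $\|z_i\|\le1+\varepsilon$ for all $i$. By Lemmas 6, 4 and 5, in that order,

$$
\begin{aligned}
|G_{ij}-H^\infty_{ij}|&\le|G_{ij}-K_{ij}(A)|+|K_{ij}(A)-K_{ij}(A(0))|+|K_{ij}(A(0))-H_{ij}^\infty|\\
&\le5\varepsilon+3\varepsilon+2\varepsilon=\frac{\lambda_0}{2n}.
\end{aligned} \tag{9}
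$$

Hence $\lambda_{\min}(G)\ge\lambda_0/2$ on this ball, and (5) gives $\|\dot\theta\|^2\ge\lambda_0L$ there. Lemma 7 completes the proof. ∎

The same argument gives a true statement for narrow first layers, at the price of changing the dynamics and the rate.

**Corollary 8.** *Let $h_1\ge1$ be arbitrary. Fix $A(0)$ with rows of norm at most $1$ and with $\lambda=\lambda_{\min}(K(A(0)))>0$. Multiply the learning rate of $A$ by $\eta\in(0,1]$. With probability at least $1-\delta$, if*

$$
\eta L(0)\le\frac{h_1\lambda^3}{Cn^2}\quad\text{and}\quad h_2\ge C\frac{n^2}{\lambda^2}\left(h_1+\log\frac1\delta+\frac{nL(0)h_1}{\lambda^2}\right),
$$

*then $L(t)\le\exp(-\lambda t)L(0)$ for all $t\ge0$.*

*Proof:* Relation (5) holds in the coordinates $\theta=(A/\sqrt\eta,B)$. Put $\varepsilon=\lambda/(20n)$ and $R=2\sqrt{L(0)/\lambda}$. On the ball of radius $R$ about $\theta(0)$ we have $\|A-A(0)\|^2\le\eta R^2\le\varepsilon^2h_1$ and $\|B-B(0)\|^2\le\varepsilon^3h_2/h_1$. The first two terms of (9) give $|G_{ij}-K_{ij}(A(0))|\le8\varepsilon$. So $\lambda_{\min}(G)\ge\lambda/2$ there, and Lemma 7 applies. ∎

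## V. Counterexamples

### A. Settings

We return to the original dynamics, fix $h_1$ and the data, and let $h_2$ grow. By Proposition 2, $\lambda_0$ does not change. By (3), $L(0)$ stays bounded in probability. So if $\lambda_0>0$, all hypotheses of [1, Theorem 3] hold with probability tending to $1$. This is true whatever the constant in (1), and however $h_2\gg h_1$ is quantified.

### B. Results

**Proposition 9.** *Let $x_1,\dots,x_n$ be the standard basis of $\mathbb R^n$, and let all $y_i=1$. For all $h_1$ and $h_2$ we have $\lambda_0>0$. Yet with probability at least $1-(1-2^{-h_1})^n$, every trajectory has $L(t)\ge1/2$ for all $t$.*

For $h_1=5$ and $n=d=100$, which are sizes used in the experiments of [1], this probability exceeds $0.95$. The example accounts for the logarithm in (7). The next one shows that logarithmic width is still not enough.

**Proposition 10.** *There is an absolute constant $c>0$ such that, for every $h_1$, some data set with $n=2$ and $|y_i|\le1$ has the following properties:*

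1. *$c/h_1^2\le\lambda_0\le2/h_1$.*
2. *For every $h_2$, with probability at least $1/2$, every trajectory violates (2).*

In these examples $\lambda_0\to0$ as $h_1\to\infty$, while $h_1\ge\sqrt{c/\lambda_0}$. Hence, even for $n=2$ and $\delta=1/4$, no hypothesis $h_1\ge\varphi(\lambda_0)$ with $\varphi(\lambda)=o(\lambda^{-1/2})$ as $\lambda\to0$ can replace (7).

## VI. Conclusion

The convergence claim of [1] fails for unrestricted $h_1$ and holds once $h_1$ is polynomially large. The proof is short because the wide second layer can be replaced by the Lipschitz matrix $K(A)$ before any motion of the first layer is considered. Two questions are left open.

- The required power of $1/\lambda_0$ in the bound on $h_1$ lies between $1/2$ and $3$. We do not know its value.
- Like [1], we treat only continuous time. A positive step size would require a discrete substitute for (5).

## Appendix A. Omitted Proofs

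### Proof of Proposition 1

If $a(t)$ is absolutely continuous, then $a$ and $\sigma(a)$ both have derivative $0$ almost everywhere on $\{a=0\}$. So for almost every $t$, we have $\frac d{dt}\sigma(a)=s\dot a$ for every slope $s$ at $a(t)$. Applying this to each neuron gives $\dot L=\langle v,\dot\theta\rangle$ for every $v\in D(\theta)$. Taking $v=-\dot\theta$ gives $-\dot L=\|\dot\theta\|^2$.

The $B$-part of (4) is linear in the slopes, which range over intervals. So even after taking the convex hull,

$$
\dot B_p=-\frac{w_p}{\sqrt{h_2}}\sum_ie_is_{ip}z_i
$$

for some slopes. Summing squared norms over $p$ gives (5).

The map $D$ is locally bounded, has closed graph, and has nonempty convex values. Any such inclusion has a local solution from every point [20, §7]. By (5) and Cauchy–Schwarz,

$$
\|\theta(t)-\theta(t')\|^2\le|t-t'|\,L(0). \tag{10}
$$

So a solution has a limit at any finite endpoint and can be continued. ∎

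### Proof of Proposition 2

By (4), the $B$-part of $H(0)$ is $G$, whose mean given $A(0)$ is $K(A(0))$. The $A$-part has entries

$$
\frac{x_i^\top x_j}{h_1h_2}\sum_rq_{ir}q_{jr}\sum_{p,p'}w_pw_{p'}s_{ip}s_{jp'}B_{pr}B_{p'r}.
$$

Averaging over $w$ removes the terms with $p\ne p'$, which gives (6). Finally, $\|b\|\le1$ gives $|M_{ij}|\le1/h_1$, and $\lambda_0\le H^\infty_{11}\le1/2+1/h_1$. ∎

### Proof of Lemma 4

We have $\|z_i(A)-z_i(A')\|\le\|A-A'\|/\sqrt{h_1}$. Since $\kappa$ is symmetric, we may change one argument at a time, and it suffices to prove

$$
|\kappa(z,v)-\kappa(z',v)|\le\|v\|\|z-z'\|.
$$

This is clear if $z$ or $z'$ is zero. Otherwise let $\phi$ be the angle between them. The wedge $\{b:b^\top z>0\ge b^\top z'\}$ has measure $\phi/(2\pi)$, as does the wedge with $z$ and $z'$ exchanged. Hence

$$
|\kappa(z,v)-\kappa(z',v)|\le\tfrac12\|z-z'\|\|v\|+\frac{\phi}{2\pi}\|z'\|\|v\|.
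$$

The distance from $z'$ to the ray through $z$ is $\|z'\|\sin\min(\phi,\pi/2)\ge\|z'\|\phi/\pi$, and it is at most $\|z-z'\|$. So the second term is at most the first. ∎

### Proof of Lemma 5

By Lemma 4, $K_{ij}$ is $(2/\sqrt{h_1})$-Lipschitz on matrices whose rows lie in the unit ball. The map $g\mapsto g/\max(1,\|g\|)$ is $1$-Lipschitz. The claim therefore follows from (F2) and Proposition 2, except when $d=1$ and the rows are $g/\|g\|$.

In that case $z_i$ and $z_j$ are equal or orthogonal. So $K_{ij}=z_i^\top z_j/2$ is an average of $h_1$ independent variables in $[0,1/2]$, and Hoeffding's inequality gives the bound. ∎

### Proof of Lemma 6

We first bound the measure of a slab. For a unit vector $v$ and $0<\gamma\le1/2$,

$$
\mu\{b:|b^\top v|\le\gamma\}\le\gamma\sqrt{h_1}. \tag{11}
$$

By rotation invariance, take $v$ to be the first basis vector. Put $S=1+g_2^2+\dots+g_{h_1}^2$, so that $\mathbb ES=h_1$. Under either normalization $b_1^2\ge g_1^2/(g_1^2+S)$, so $|b_1|\le\gamma$ forces $|g_1|\le\gamma\sqrt{4S/3}$. Since $g_1$ is independent of $S$, this has probability at most $\sqrt{8/(3\pi)}\,\gamma\,\mathbb E\sqrt S\le\gamma\sqrt{h_1}$.

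Now suppose the rows of $B(0)$ satisfy (F1), whose error is at most $\varepsilon$. We may assume $z_i,z_j\ne0$. Put $\gamma=\varepsilon/\sqrt{h_1}$ and

$$
W_a=\{b:\ b^\top z_i>a\|z_i\|,\ b^\top z_j>a\|z_j\|\}.
$$

At most $\|B-B(0)\|^2/\gamma^2\le\varepsilon h_2$ rows have moved by $\gamma$ or more. Every other row satisfies

$$
\mathbf 1\{B_p(0)\in W_\gamma\}\le s_{ip}s_{jp}\le\mathbf 1\{B_p(0)\in W_{-\gamma}\}.
$$

By (F1), the fraction of initial rows in $W_{\pm\gamma}$ is within $\varepsilon$ of $\mu(W_{\pm\gamma})$. By (11), that measure is within $2\varepsilon$ of $\mu(W_0)$. Thus

$$
\Big|\frac1{h_2}\sum_ps_{ip}s_{jp}-\mu(W_0)\Big|\le4\varepsilon .
$$

Multiplying by $|z_i^\top z_j|$ proves the lemma. ∎

### Proof of Lemma 7

Fix $t$ with $L(t)>0$. Since $L$ is non-increasing, it is positive on $[0,t]$. Let $T\le t$ be the largest time up to which $\theta$ stays within distance $R$ of $\theta(0)$. Almost everywhere on $[0,T]$,

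$$
\|\dot\theta\|=\frac{-\dot L}{\|\dot\theta\|}\le\frac{-\dot L}{\sqrt{\lambda L}}.
$$

Integrating gives

$$
\|\theta(T)-\theta(0)\|\le\frac2{\sqrt\lambda}\left(\sqrt{L(0)}-\sqrt{L(T)}\right)<R.
$$

By continuity $T=t$. So $\frac d{ds}\log L(s)\le-\lambda$ almost everywhere on $[0,t]$, and the claim follows. ∎

### Proof of Proposition 9

By (6) and the symmetry $b\mapsto-b$, we have $H^\infty\succeq M=\frac{\mathbb E\|b\|^2}{4h_1}I$. So $\lambda_0>0$.

The signs of the entries of $A(0)$ are independent and uniform. So with probability $1-(1-2^{-h_1})^n$, some column of $A(0)$, say the $i$-th, is entirely negative. By (4), only sample $i$ contributes to the velocity of this column, and its contribution is zero while the column is negative. The column therefore never moves. Hence $u_i(t)=0$ and $L(t)\ge1/2$ for all $t$. ∎

### Proof of Proposition 10

We give opposite labels to two nearby inputs. The bound (10) will show that the parameters cannot travel far enough to separate them in the time that (2) allows.

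*Step 1: the initial second layer is Lipschitz, uniformly in $h_2$.* Put

$$
F(z)=\frac{w^\top\sigma(B(0)z)}{\sqrt{h_2}},\qquad N(W)=\sum_pw_p\mathbf 1\{B_p(0)\in W\}.
$$

Apply (F1) with $\delta=1/4$ to the points $(B_p(0),w_p)\in\mathbb R^{h_1+1}$. The sets $W\times(0,\infty)$ and $W\times(-\infty,0)$ have equal measure. So with probability at least $3/4$, we have $|N(W)|\le4C_0\sqrt{h_1h_2}$ for every intersection $W$ of two open half-spaces.

Let $z$ lie on none of the hyperplanes $B_p(0)^\perp$, and let $v$ be a unit vector. Put $W_a^\pm=\{b:b^\top z>0,\ \pm b^\top v>a\}$. Since $|B_p(0)^\top v|\le1$,

$$
v^\top\nabla F(z)=\frac1{\sqrt{h_2}}\int_0^1\big(N(W_a^+)-N(W_a^-)\big)\,da .
$$

The function $F$ is continuous and piecewise linear. On this event it is therefore $C_1\sqrt{h_1}$-Lipschitz, where $C_1=8C_0$.

*Step 2: the data.* Put

$$
\alpha=\frac1{1600\pi C_1^2h_1},\qquad T=\frac{16\pi h_1}\alpha,\qquad \tau=\frac1{20T}.
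$$

Then $C_1\alpha\sqrt T=1/10$, and $1/T=c/h_1^2$ for an absolute constant $c$. Take unit vectors $x_1,x_2\in\mathbb R^d$ at angle $\alpha$, and let $y=(\tau,-\tau)$.

Let $\xi=\|A(0)x_1\|+\|A(0)x_2\|$. Since $\mathbb E\xi\le2\sqrt{h_1/d}$, we can choose $d\ge\max(h_1,2)$, depending only on $h_1$, so that $C_1\xi\le\tau/10$ with probability at least $3/4$.

*Step 3: the eigenvalue.* By (6), $\lambda_0\le H_{11}^\infty\le1/d+1/h_1\le2/h_1$.

For the lower bound, note that neuron $r$ is active on $x_i$ alone with probability $\alpha/(2\pi)$. Also $\mathbb E\|b\|^2\ge P(|g_1|\ge1)\ge1/4$. Keeping only these events and using the symmetry $b\mapsto-b$, we get for every unit $v\in\mathbb R^2$

$$
v^\top H^\infty v\ge\frac1{h_1}\sum_r\mathbb E\,b_r^2\Big\|\sum_iv_i\chi_{ir}x_i\Big\|^2\ge\frac1{h_1}\cdot\frac\alpha{2\pi}\cdot\frac{\mathbb E\|b\|^2}2\ge\frac1T.
$$

*Step 4: the loss at time $T$.* With probability at least $1/2$, the events of Steps 1 and 2 both hold. Then $\|u(0)\|\le C_1\xi\le\tau/10$, so

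$$
L(0)\le\tfrac12(\sqrt2+0.1)^2\tau^2\le1.21\tau^2 .
$$

By (10), $\|\theta(T)-\theta(0)\|\le\rho$, where $\rho=1.1\tau\sqrt T\le1$. At time $T$ we therefore have

$$
\sqrt{h_1}\,\|z_1-z_2\|\le\xi+\alpha\rho,\qquad\|z_1\|+\|z_2\|\le\xi+2\rho,\qquad|u_i-F(z_i)|\le\rho\|z_i\|.
$$

Combining these with the Lipschitz bound on $F$,

$$
|u_1-u_2|\le C_1(\xi+\alpha\rho)+\rho(\xi+2\rho)\le(0.1+0.11+0.1+0.121)\,\tau<\tau/2 .
$$

Hence $|e_1-e_2|\ge3\tau/2$. Since $\lambda_0T\ge1$,

$$
L(T)\ge\tfrac14(e_1-e_2)^2\ge\tfrac9{16}\tau^2>1.21\exp(-1)\,\tau^2\ge\exp(-\lambda_0T)L(0).
$$

This violates (2). ∎
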